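\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\rms}[1]{\left\lVert #1 \right\rVert_{L^2}}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A Short Proof of the Cost Bound for\\ Stochastic Gradient MCMC with Control Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics reduces the cost of Markov chain Monte Carlo (MCMC) by estimating gradients from a minibatch of the data. Baker, Fearnhead, Fox and Nemeth showed that, with control variates and a strongly log-concave posterior, the cost of reaching a given Wasserstein accuracy need not grow with the dataset size. We give a short, self-contained proof of their theorem that uses no stochastic calculus and no optimal transport theory. A Langevin step is the second order Taylor polynomial of a Hamiltonian trajectory, and that trajectory preserves the posterior exactly. Bounding the Taylor remainder and summing one geometric series gives the result, with smaller constants. We also correct the stepsize condition, which is misstated in the original.
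\end{abstract}

\noindent\textbf{Keywords:} Stochastic gradient MCMC; control variates; Hamiltonian dynamics; Wasserstein distance; computational cost

\section{Introduction}

Standard Markov chain Monte Carlo (MCMC) algorithms visit every observation at every iteration, which makes them expensive for large datasets. Stochastic gradient Langevin dynamics \citep[SGLD;][]{Welling2011} visits only a minibatch, at the price of noise in the gradient. \citet{Baker2017} reduce this noise with a control variate centred near the posterior mode, and call the resulting algorithm SGLD-CV. Their main result, Theorem 1, gives conditions on the stepsize, minibatch size and number of iterations that guarantee a prescribed Wasserstein accuracy. It implies that, after preprocessing, the cost need not depend on the number of observations. Related analyses are given by \citet{Chatterji2018} and \citet{Brosse2018}.

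The original proof follows \citet{Dalalyan2019}. At each iteration it couples the algorithm optimally with a stationary Langevin diffusion. It then imports an estimate of the discretisation error, which rests on a moment bound for the gradient under the posterior, and a lemma that solves a nonlinear recursion. Other routes are now available. \citet{Durmus2019b} use gradient flows in Wasserstein space. \citet{Paulin2026} compare SGLD with the full gradient algorithm and then apply the bias bound of \citet{Pedrotti2026}. The simplest argument we know of is due to \citet{Dalalyan2026}, who also apply it to control variates centred at the exact mode. It combines three lemmas on values of the log posterior, the first of which again uses a stationary Langevin diffusion. These later works obtain sharper rates than \citet{Baker2017}, and we do not attempt to match them.

This paper removes the diffusion from the argument. We use the Gaussian noise of each SGLD step as the initial velocity of a particle obeying Newton's equation. The law of the particle is preserved because energy and volume are conserved. In particular its velocity is standard Gaussian at all times, so the discretisation error follows from Taylor's formula without any moment bound on the gradient. One explicit coupling serves for the whole run, and the mean squared error satisfies a linear recursion. The only facts we take without proof are from calculus and ordinary differential equations.

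The ingredients have a history. That a Langevin step is one leapfrog step of Hamiltonian Monte Carlo \citep[HMC;][]{Duane1987} is classical; see \citet{Neal2011}. Discretised HMC is compared with the exact dynamics by \citet{Durmus2021} and \citet{BouRabee2022}, and, with stochastic gradients and control variates, by \citet{Zou2021}. Tracking a stationary reference process by means of a contracting gradient step goes back to \citet{Durmus2019a} and \citet{Dalalyan2017}. \citet{Paulin2026} absorb state dependent gradient noise into a linear recursion, much as we do. Our contribution is to notice that a single exact Hamiltonian step can take the place of the diffusion in this theorem, and that the whole proof then becomes elementary.

\section{Stochastic gradient MCMC}

We keep the notation of \citet{Baker2017}. The posterior $\pi$ on $\mathbb R^d$ has mean $\bar\theta$ and density proportional to $e^{-f}$, where $f=\sum_{i=0}^N f_i$. Here $f_0$ is the negative log prior and $f_i$ is the negative log likelihood of observation $i$. We write $\norm{\cdot}$ for the Euclidean norm and $\rms{X}=(\E\norm{X}^2)^{1/2}$. The Wasserstein distance $W_2(\mu,\nu)$ is the infimum of $\rms{X-Y}$ over all pairs with $X\sim\mu$ and $Y\sim\nu$.

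Given an estimate $\nabla\tilde f$ of the gradient and a stepsize $h>0$, SGLD makes the update
\begin{equation}
\theta_{k+1}=\theta_k-h\nabla\tilde f(\theta_k)+\sqrt{2h}\,\zeta_k,\qquad \zeta_k\sim N(0,I).
\label{eq:sgld}
\end{equation}
We denote the law of $\theta_k$ by $\nu_k$. The scaling in \eqref{eq:sgld} is the one used in the proofs of \citet{Baker2017}. Their Algorithm 1 has $h/2$ in place of $h$, and we cover that version in Appendix \ref{app:half}.

\section{Control variates and the efficiency of SGLD}

\subsection{The control variate estimate}

Fix a centering value $\hat\theta$ and probabilities $p_1,\dots,p_N$. At iteration $k$, SGLD-CV draws a minibatch $S_k$ of $n$ independent indices with these probabilities, and uses
\[
\nabla\tilde f(\theta_k)=\nabla f(\hat\theta)+\nabla f_0(\theta_k)-\nabla f_0(\hat\theta)+\frac1n\sum_{i\in S_k}\frac{\nabla f_i(\theta_k)-\nabla f_i(\hat\theta)}{p_i}.
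\]
The pair $(\theta_0,\hat\theta)$ may be random, for example the output of a stochastic optimiser, and has finite second moments. This pair, the minibatches and the vectors $\zeta_k$ are mutually independent.

\subsection{Variance reduction}

We work under the two assumptions of the original theorem.

\begin{ass}
\label{ass:convex}
There are constants $0<m\le M$ such that, for all $\theta,\theta'\in\mathbb R^d$,
\[
f(\theta)-f(\theta')-\nabla f(\theta')^\top(\theta-\theta')\ge\frac m2\norm{\theta-\theta'}^2,
\qquad
\norm{\nabla f(\theta)-\nabla f(\theta')}\le M\norm{\theta-\theta'}.
\]
\end{ass}

\begin{ass}
\label{ass:lip}
For $i=0,\dots,N$, the gradient $\nabla f_i$ is Lipschitz with constant $L_i>0$.
\end{ass}

Throughout we take $p_i=L_i/\sum_{j=1}^NL_j$ and $M\ge\sum_{j=1}^NL_j$. This includes the convention of \citet[Section 3.2]{Baker2017}, who use these $p_i$ and set $M=\sum_{j=0}^NL_j$. The following bound is theirs. It is proved in Appendix \ref{app:proofs}, as are all the results of this section.

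\begin{lem}
\label{lem:noise}
Under Assumption \ref{ass:lip}, the noise $\xi_k=\nabla\tilde f(\theta_k)-\nabla f(\theta_k)$ satisfies
\[
\E_{S_k}\xi_k=0,\qquad \E_{S_k}\norm{\xi_k}^2\le\frac{M^2}{n}\lVert\theta_k-\hat\theta\rVert^2,
\]
where $\E_{S_k}$ averages over $S_k$ with all other randomness held fixed.
\end{lem}

\subsection{Discretisation error}

We need two standard consequences of strong log-concavity.

\begin{lem}
\label{lem:convex}
Under Assumption \ref{ass:convex}:
\begin{enumerate}
\item[(i)] if $h\le2/(m+M)$, the map $\theta\mapsto\theta-h\nabla f(\theta)$ is Lipschitz with constant $1-mh$;
\item[(ii)] if $Y\sim\pi$, then $\E\lVert Y-\bar\theta\rVert^2\le d/m$.
\end{enumerate}
\end{lem}

Now consider a particle with position $q_s$ and velocity $u_s$ that follows the Hamiltonian dynamics
\begin{equation}
\dot q_s=u_s,\qquad \dot u_s=-\nabla f(q_s),\qquad (q_0,u_0)=(y,z).
\label{eq:ham}
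\end{equation}
Since $\nabla f$ is Lipschitz, there is a unique solution for all time. Let $T(y,z)$ be the position at time $t=\sqrt{2h}$. Its second order Taylor polynomial is $y+tz-\frac12t^2\nabla f(y)$, which is exactly the update \eqref{eq:sgld} with the true gradient. This observation gives the key lemma.

\begin{lem}
\label{lem:ham}
Under Assumption \ref{ass:convex}, let $Y\sim\pi$ and $\zeta\sim N(0,I)$ be independent. Then $T(Y,\zeta)\sim\pi$, and
\[
T(Y,\zeta)=Y-h\nabla f(Y)+\sqrt{2h}\,\zeta-V,\qquad\text{where}\quad \rms{V}\le\frac{\sqrt2}{3}M(h^3d)^{1/2}.
\]
\end{lem}

\subsection{Computational cost}

Write $R=M/m$, and measure the quality of the starting point and of the centering value by
\[
D_0^2=\E\lVert\theta_0-\bar\theta\rVert^2+\frac dm,\qquad D^2=\E\lVert\hat\theta-\bar\theta\rVert^2+\frac dm.
\]
Running SGLD-CV alongside the stationary chain $Y_{k+1}=T(Y_k,\zeta_k)$ gives the following bound. Its three terms account for the starting point, the discretisation and the minibatching.

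\begin{prop}
\label{prop:bound}
Under Assumptions \ref{ass:convex} and \ref{ass:lip}, suppose that $h\le2/(m+M)$ and $mh\le n/(2R^2+n)$. Then for every integer $K\ge0$,
\begin{equation}
W_2^2(\nu_K,\pi)\le e^{-mhK}D_0^2+\frac89R^2hd+\frac{3R^2mh}{n}D^2.
\label{eq:bound}
\end{equation}
\end{prop}

The theorem of \citet{Baker2017} follows by substitution.

\begin{thm}
\label{thm:main}
Under Assumptions \ref{ass:convex} and \ref{ass:lip}, let $\epsilon_0>0$, $\alpha=7\sqrt2/6$ and
\[
\beta=\max\left\{\frac1{2R^2+1},\frac{\epsilon_0^2}{64R^2\alpha^2d}\right\}.
\]
Suppose that $h\le2/(m+M)$ and
\begin{align}
h&\le\frac1m\min\left\{\frac n{2R^2+n},\frac{\epsilon_0^2}{64R^2\alpha^2d}\right\},\label{eq:h}\\
Kh&\ge\frac1m\log\frac{4mD_0^2}{\epsilon_0^2},\label{eq:K}\\
n&\ge\frac{64R^2\beta}{\epsilon_0^2}\,mD^2.\label{eq:n}
\end{align}
Then $W_2(\nu_K,\pi)\le\epsilon_0/\sqrt m$. The conclusion still holds if $64\alpha^2$ is replaced by $4$ in \eqref{eq:h} and $64\beta$ is replaced by $6mh$ in \eqref{eq:n}.
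\end{thm}

This differs from the printed statement in two ways, both of which are implicit in the original proof. First, \eqref{eq:h} is printed with a maximum, although that proof uses both bounds. Second, that proof inherits the restriction $h<2m/(2M^2+m^2)$ from its Proposition 1. We need only the weaker restriction $h\le2/(m+M)$, which follows from \eqref{eq:h} whenever $\epsilon_0^2\le64\alpha^2d$. Appendix \ref{app:examples} shows that the statement is false if either correction is omitted.

We can also read off the cost of the algorithm, measured by $Kn$.

\begin{cor}
\label{cor:cost}
Under Assumptions \ref{ass:convex} and \ref{ass:lip}, let $\epsilon_0>0$ and $\Lambda=\max\{0,\log(4mD_0^2/\epsilon_0^2)\}$. There is a choice of $h$, $n$ and $K$ for which $W_2(\nu_K,\pi)<\epsilon_0/\sqrt m$ and
\[
Kn\le1+\Lambda\max\left\{2R^2+1,\frac{6R^2mD^2}{\epsilon_0^2}\right\}.
\]
\end{cor}

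Suppose each $f_i$ is $l$-strongly convex with an $L$-Lipschitz gradient. Summing over $i$, we may take $m=(N+1)l$ and $M=(N+1)L$, so that $R=L/l$. The cost is then bounded uniformly in $N$, provided $\theta_0$ and $\hat\theta$ lie within $O(N^{-1/2})$ of $\bar\theta$ in $L^2$. As in the original, this excludes the one-off cost of finding $\hat\theta$ and $\nabla f(\hat\theta)$.

For $\Lambda>0$, the bound in Corollary 1 of \citet{Baker2017} is $(C_1\Lambda+1)(C_2mD^2+1)$, where $C_1C_2=64R^2/\epsilon_0^2$, and $C_1=2R^2+1$ whenever $\epsilon_0^2\le58d$. Expanding the product shows that our bound implies theirs in this range. It does so for every $\epsilon_0$ once the minimum defining their $C_1$ is read as a maximum, in line with \eqref{eq:h}.

\section{Discussion}

We have proved the cost bound for SGLD-CV by comparing the algorithm with exact Hamiltonian dynamics. The comparison needs only a reference step that preserves the posterior and lies within $O(h^{3/2})$ of the Langevin step, and an ordinary differential equation supplies one. The gradient estimate enters only through Lemma \ref{lem:noise}, so the proof applies to any estimate with those two properties. A limitation is that we bound the Taylor remainder by its norm and ignore cancellation between iterations. It would be interesting to know whether the same coupling gives an equally elementary proof of the first order bias bound of \citet{Pedrotti2026}.

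\appendix

\section{Proofs of the cost bounds}
\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:bound}}

\begin{proof}
Put $a=mh$, $b=h^2M^2/n$ and $v=\frac{\sqrt2}3M(h^3d)^{1/2}$. The condition $mh\le n/(2R^2+n)$ says exactly that $2b\le a(1-a)$.

Draw $Y_0\sim\pi$ independently of everything else, set $Y_{k+1}=T(Y_k,\zeta_k)$, and let $r_k=\rms{\theta_k-Y_k}$. By Lemma \ref{lem:ham} every $Y_k$ has law $\pi$, so $W_2(\nu_k,\pi)\le r_k$. Each $Y_k$ is independent of $(\theta_0,\hat\theta)$, so Lemma \ref{lem:convex}(ii) gives $r_0\le D_0$ and $\lVert Y_k-\hat\theta\rVert_{L^2}\le D$.

Let $V_k$ be the remainder in Lemma \ref{lem:ham} at step $k$. The Gaussian terms cancel, leaving
\[
\theta_{k+1}-Y_{k+1}=\bigl[\theta_k-h\nabla f(\theta_k)\bigr]-\bigl[Y_k-h\nabla f(Y_k)\bigr]+V_k-h\xi_k.
\]
Only the last term depends on $S_k$, and it is centred, so it is orthogonal in $L^2$ to the rest. The three lemmas and the triangle inequality now give
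\begin{equation}
r_{k+1}^2\le\bigl[(1-a)r_k+v\bigr]^2+b\,(r_k+D)^2.
\label{eq:step}
\end{equation}
Expand the squares, and use $2r_kv\le ar_k^2/4+4v^2/a$ and $2r_kD\le r_k^2/2+2D^2$. Since $\frac32b\le\frac34a(1-a)$,
\[
r_{k+1}^2\le\Bigl[(1-a)^2+\tfrac14a(1-a)+\tfrac32b\Bigr]r_k^2+\frac{4v^2}a+3bD^2\le(1-a)r_k^2+\frac{4v^2}a+3bD^2.
\]
Summing the geometric series gives
\begin{equation}
r_K^2\le(1-a)^KD_0^2+\frac{4v^2}{a^2}+\frac{3bD^2}{a},
\label{eq:sum}
\end{equation}
and \eqref{eq:bound} follows from $1-a\le e^{-a}$ and the definitions of $a$, $b$ and $v$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:cost}}

\begin{proof}
Condition \eqref{eq:h} implies $mh\le\beta$, and $64\alpha^2>4$, so it is enough to prove the version with the smaller constants. In that version the three terms of \eqref{eq:bound} are at most $\frac14$, $\frac29$ and $\frac12$ times $\epsilon_0^2/m$, by \eqref{eq:K}, \eqref{eq:h} and \eqref{eq:n} respectively. These fractions sum to $\frac{35}{36}<1$.

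For the corollary take $n=1$, $mh=\min\{1/(2R^2+1),\,\epsilon_0^2/(6R^2mD^2)\}$ and $K=\lceil\Lambda/(mh)\rceil$. As $mD^2\ge d$ and $1/(2R^2+1)\le2/(1+R)$, the conditions just used all hold.
\end{proof}

\subsection{Proof of Lemma \ref{lem:noise}}

\begin{proof}
With everything but $S_k$ fixed, $\xi_k$ is the average of $n$ independent copies of $G-\E G$, where $G=p_I^{-1}[\nabla f_I(\theta_k)-\nabla f_I(\hat\theta)]$ and $I$ is a sampled index. The claim follows because $\norm{G}\le(L_I/p_I)\lVert\theta_k-\hat\theta\rVert\le M\lVert\theta_k-\hat\theta\rVert$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:convex} and \ref{lem:ham}}

We first take $f$ to be smooth, and remove this restriction at the end.

\begin{proof}[Proof of Lemma \ref{lem:convex}]
(i) The Jacobian $I-h\nabla^2f$ is symmetric with eigenvalues in $[1-Mh,1-mh]$, and $1-Mh\ge-(1-mh)$.

(ii) By strong convexity and then integration by parts, which is valid as $\pi$ has Gaussian tails and $\nabla f$ grows at most linearly,
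\[
m\,\E\lVert Y-\bar\theta\rVert^2\le\E\bigl[(Y-\bar\theta)^\top(\nabla f(Y)-\nabla f(\bar\theta))\bigr]=\E\bigl[(Y-\bar\theta)^\top\nabla f(Y)\bigr]=d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ham}]
The flow of \eqref{eq:ham} conserves the energy $H(q,u)=f(q)+\norm{u}^2/2$. Its vector field is divergence free, so it also preserves Lebesgue measure (Liouville's theorem). It therefore preserves the density proportional to $e^{-H}$, which is that of $(Y,\zeta)$. Started from $(Y,\zeta)$, the solution thus has $q_s\sim\pi$ and $u_s\sim N(0,I)$ for all $s$. In particular $\rms{q_s-q_0}\le\int_0^s\rms{u_\tau}d\tau=s\sqrt d$. Taylor's formula at $t=\sqrt{2h}$ gives the stated identity with
\[
V=\int_0^t(t-s)\bigl[\nabla f(q_s)-\nabla f(q_0)\bigr]ds,
\qquad\text{so}\qquad
\rms{V}\le M\sqrt d\int_0^t(t-s)s\,ds=\frac{M\sqrt d\,t^3}{6}.\qedhere
\]
\end{proof}

Smoothness was used only in Lemma \ref{lem:convex}(i) and for the invariance of $e^{-H}$. For general $f$, let $f_\delta$ be its convolution with a smooth symmetric probability density supported in the ball of radius $\delta$. Then $f_\delta$ satisfies Assumption \ref{ass:convex} with the same constants, $f\le f_\delta\to f$ as $\delta\to0$, and $\norm{\nabla f_\delta-\nabla f}\le M\delta$ everywhere. So Lemma \ref{lem:convex}(i) passes to the limit. The flows converge pointwise by Gr\"onwall's inequality. Hence the identity $\int\phi(q_s,u_s)e^{-H(y,z)}dy\,dz=\int\phi(y,z)e^{-H(y,z)}dy\,dz$, for bounded continuous $\phi$, passes to the limit by dominated convergence.

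\section{Remarks on the original statement}

Nothing in this appendix is needed for the proof of Theorem \ref{thm:main}.

\subsection{The stepsize condition}
\label{app:examples}

In both examples $f_i=f/(N+1)$ for all $i$, so the gradient estimate is exact, and $h=1/2$.

Take $d=1$, $f(\theta)=\theta^2/2$, $m=M=1$ and $\epsilon_0=0.1$. With a maximum in \eqref{eq:h}, all the conditions hold for large $n$ and $K$. However $\nu_K$ converges to $N(0,4/3)$, so $W_2(\nu_K,\pi)\to2/\sqrt3-1>\epsilon_0$.

Next take $d=2$, $f(x,y)=(x^2+10y^2)/2$, $m=1$ and $M=10$. Conditions \eqref{eq:h}--\eqref{eq:n} hold for a large fixed $\epsilon_0$ and all large $n$ and $K$, but $h>2/(m+M)$. Each step multiplies the second coordinate by $-4$ before adding noise, so $W_2(\nu_K,\pi)\to\infty$.

\subsection{The halved stepsize}
\label{app:half}

Algorithm 1 of \citet{Baker2017} starts at $\theta_0=\hat\theta$, so that $D_0=D$, and uses \eqref{eq:sgld} with stepsize $h/2$. The conditions of Theorem \ref{thm:main}, with the original constants, suffice for this version too. Define $a$, $b$ and $v$ using the stepsize $h/2$, and put $\eta=\epsilon_0/\sqrt m$. The conditions give
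\[
v\le a\eta/4,\qquad bD^2\le a\eta^2/128,\qquad (1-a)^KD\le\eta/2.
\]
If $D\le\eta/2$, then \eqref{eq:sum} gives $r_K\le\eta$. Otherwise we show by induction that $r_k\le w_k:=(1-a)^kD+\eta/2$. This holds for $k=0$. If it holds for $k$, then $r_k+D\le3D$, so by \eqref{eq:step} and $w_{k+1}\ge\eta/2$,
\[
r_{k+1}^2\le\Bigl(w_{k+1}-\frac{a\eta}4\Bigr)^2+\frac{9a\eta^2}{128}\le w_{k+1}^2-\frac{a\eta^2}{8}+\frac{9a\eta^2}{128}\le w_{k+1}^2.
\]
In both cases $W_2(\nu_K,\pi)\le r_K\le\epsilon_0/\sqrt m$.

\end{document}
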